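# A short proof of strong convergence of the viscosity implicit midpoint rule in uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping, with a fixed point, of a closed convex subset of a real uniformly smooth Banach space. Aibinu, Pillay, Olaleru and Mewomo proved, under four conditions on the control sequences, that a viscosity implicit midpoint rule for $T$ converges in norm to the solution of a variational inequality. We give a short, self-contained proof under the same hypotheses. The limit is found by minimizing the upper limit of weighted means of squared distances to the iterates. Neither Reich's convergence theorem nor Suzuki's lemma is used. A separate argument shows that two restrictions on the relaxation parameters can be removed.

**Keywords:** Implicit midpoint rule, viscosity approximation, nonexpansive mapping, asymptotic center, weighted mean.

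**2020 MSC:** 47H09, 47H10, 47J25, 47J26.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $E$ with normalized duality mapping $J$. The mapping $T:K\to K$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ on $K$, and $F(T)$ is its fixed point set. The mapping $Q:K\to K$ is a $c$-contraction, that is, $\|Qx-Qy\|\le c\|x-y\|$ on $K$ with $0\le c<1$.

Halpern [7] introduced the iteration $x_{n+1}=\lambda_nu+(1-\lambda_n)Tx_n$ in 1967, together with the conditions

$$(A_1)\quad \lambda_n\to0,\qquad\qquad (A_2)\quad \sum_{n=1}^\infty\lambda_n=\infty .$$

In 2000, Moudafi [13] replaced the anchor $u$ by $Qx_n$. The implicit midpoint rule was applied to nonexpansive mappings in 2014 by Alghamdi et al. [2]. A year later, Xu et al. [22] combined the two ideas in the Hilbert space scheme

$$x_{n+1}=\lambda_nQx_n+(1-\lambda_n)T\Big(\frac{x_n+x_{n+1}}2\Big),\tag{1.1}$$

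which Luo et al. [11] carried over to uniformly smooth spaces in 2017. Yao et al. [23] studied, in Hilbert spaces, the relaxed scheme

$$x_{n+1}=\lambda_nQx_n+\beta_nx_n+\gamma_nT\Big(\frac{x_n+x_{n+1}}2\Big),\qquad x_1\in K.\tag{1.2}$$

Here and below, $\lambda_n,\gamma_n\in(0,1)$, $\beta_n\in[0,1)$ and $\lambda_n+\beta_n+\gamma_n=1$. In 2018, Aibinu et al. obtained the following result. We keep their labels for the conditions.

**Theorem 1.1** ([1, Theorem 3.3]). *Assume that $E$ is uniformly smooth, that $F(T)\ne\emptyset$, and that $(A_1)$, $(A_2)$ and*

$$(A_6)\quad 0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1,\qquad\qquad (A_7)\quad \beta_{n+1}-\beta_n\to0$$

*hold. Then the sequence (1.2) converges in norm to the unique $p\in F(T)$ such that*

$$\langle (I-Q)p,J(z-p)\rangle\ge0\quad\text{for all } z\in F(T).\tag{1.3}$$

The proof in [1] imports four results:

1. Suzuki's lemma [16], to obtain $\|x_n-Tx_n\|\to0$;
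2. the convergence of the path $z_t=tQz_t+(1-t)Tz_t$, due to Reich [14] for constant $Q$ and to Xu [21] in general;
3. an estimate that passes from this path to the iterates [19];
4. a lemma on recursive inequalities [20].

Reduction to the path is the standard method in uniformly smooth spaces; see [15] and the account in [10, Section 1]. The shortest proofs of comparable theorems known to us, those of Suzuki [17] and of Chidume and Chidume [4] for explicit schemes, also depend on it.

**Problem 1.2.** Can Theorem 1.1 be proved directly from the recursion (1.2), without these four results?

This paper gives such a proof. Suzuki's lemma is replaced by one algebraic identity. The other three results are replaced by one telescoping sum and one minimization. The fixed point property of uniformly smooth spaces, on which Reich's theorem also rests, is still needed, and we prove it too.

The device of minimizing an asymptotic distance function and choosing a fixed point among the minimizers is not new. Reich [14] applied it to the path $z_t$. The version closest to ours is that of Morales [12], presented in [10, Section 3]. There it produces a convergent subsequence of the path, after which one must identify all subsequential limits and then pass to the iterates. Our contribution is to apply it to weighted means along the iterates, with weights taken from the recursion. It then gives convergence of the whole sequence at once. We have not found this argument in the literature.

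## 2. Preliminaries

We use the following textbook facts [5]. A uniformly smooth space $E$ is reflexive, so its bounded closed convex subsets are weakly compact and weakly sequentially compact. For each $x\in E$ there is exactly one $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The mapping $J$ is odd, and it is norm-to-norm uniformly continuous on bounded sets. In Section 4 we also use that $E^*$ is uniformly convex.

For $y=x-tv$ we have $\|y\|^2=\langle x-tv,Jy\rangle\le\frac12(\|x\|^2+\|y\|^2)-t\langle v,Jy\rangle$. By the uniform continuity of $J$, for every bounded set $B$ there is therefore a function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that

$$\|x-tv\|^2\le\|x\|^2-2t\langle v,Jx\rangle+t\,\omega(t)\qquad(x,v\in B,\ 0<t<1).\tag{2.1}$$

The first lemma is an asymptotic regularity principle of the kind due to Ishikawa [8] and Suzuki [16].

**Lemma 2.1.** *Let $\{x_n\}$ be a bounded sequence in a normed space. Put $d_n=x_{n+1}-x_n$ and $D=\limsup_n\|d_n\|$. If*

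$$\limsup_n\|d_{n+1}-bd_n\|\le(1-b)D$$

*for some $b\in(0,1)$, then $D=0$.*

*Proof.* For $s\ge0$ put $g(s)=\limsup_n\|sd_n-x_n\|-sD$, so that $|g(s)|\le\sup_n\|x_n\|$. With $t=(s+1)/b$, the identity

$$td_{n+1}-x_{n+1}=(sd_n-x_n)+t(d_{n+1}-bd_n)$$

gives $g(t)+tD\le g(s)+sD+t(1-b)D$, that is, $g(t)\le g(s)-D$. Hence $\inf g\le\inf g-D$, and $D=0$. $\square$

The second lemma is the classical fixed point property of uniformly smooth spaces (Kirk [9], Baillon [3], Turett [18]) in the form we need. The proof follows the usual method of minimal invariant sets [6].

**Lemma 2.2.** *Let $C$ be a nonempty bounded closed convex subset of a uniformly smooth Banach space, and let $T:C\to C$ be nonexpansive. Every continuous convex function $\varphi:C\to\mathbb R$ with $\varphi\circ T\le\varphi$ attains its minimum at a fixed point of $T$.*

*Proof.* The set of minimizers of such a function is nonempty (by weak compactness), closed, convex and $T$-invariant. By weak compactness and Zorn's lemma, it contains a minimal set $C_0$ with these four properties. We find a fixed point in $C_0$.

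Fix $u\in C_0$. The fixed points $y_n\in C_0$ of the contractions $\frac1nu+(1-\frac1n)T$ satisfy $\|y_n-Ty_n\|\to0$. After passing to a subsequence and translating, we may assume that $y_n\to0\in C_0$ weakly. The function $\psi(y)=\limsup_n\|y_n-y\|^2$ is continuous and convex on $C_0$, and $\psi\circ T\le\psi$. By minimality, it is constant on $C_0$, with value $r=\limsup_n\|y_n\|^2$.

Let $y\in C_0$ and $0<t<1$. Adding the two cases $v=\pm y$ of (2.1), with $x=y_n-y$, gives

$$\|y_n-(1+t)y\|^2+\|y_n-(1-t)y\|^2\le2\|y_n-y\|^2+2t\,\omega(t).$$

The first term has lower limit at least $(1+t)^2\|y\|^2$, by weak lower semicontinuity of the norm. The second has upper limit $r$, because $(1-t)y\in C_0$. Thus $(1+t)^2\|y\|^2\le r+2t\,\omega(t)$. Taking $y=y_m$ and the upper limit in $m$, we get $(1+t)^2r\le r+2t\,\omega(t)$, so $r\le\omega(t)$. Hence $r=0$. Therefore $y_n\to0$ in norm, and $T0=0$. $\square$

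## 3. Main results

We write

$$m_n=\tfrac12(x_n+x_{n+1}),\qquad d_n=x_{n+1}-x_n,$$

and $o(1)$ denotes a scalar or vector sequence tending to zero in norm. We begin with the standard boundedness argument.

**Lemma 3.1.** *If $F(T)\neq\emptyset$, the sequence (1.2) is well defined and lies in a bounded closed convex set $C\subset K$ that is invariant under $T$ and $Q$.*

*Proof.* Fix $z\in F(T)$ and put

$$R=\max\Big\{\|x_1-z\|,\frac{\|Qz-z\|}{1-c}\Big\},\qquad C=\{x\in K:\|x-z\|\le R\}.$$

For $x\in C$ we have $\|Tx-z\|\le R$ and $\|Qx-z\|\le cR+\|Qz-z\|\le R$. If $x_n\in C$, then $y\mapsto\lambda_nQx_n+\beta_nx_n+\gamma_nT(\frac{x_n+y}2)$ is a contraction of $K$ that leaves $C$ invariant. Its unique fixed point $x_{n+1}$ therefore lies in $C$. $\square$

We now prove Theorem 1.1.

**Theorem 3.2.** *Let $E$ be uniformly smooth, let $F(T)\ne\emptyset$, and assume $(A_1)$, $(A_2)$, $(A_6)$ and $(A_7)$. Then the sequence (1.2) converges in norm to the unique solution $p\in F(T)$ of (1.3).*

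*Proof.*

**Step 1: Asymptotic regularity.** By $(A_1)$, $(A_7)$ and boundedness,

$$x_{n+1}=\beta_nx_n+(1-\beta_n)Tm_n+o(1),\qquad x_{n+2}=\beta_nx_{n+1}+(1-\beta_n)Tm_{n+1}+o(1).$$

Let $D=\limsup_n\|d_n\|$ and $0<b<\liminf_n\beta_n$. Subtracting the two relations, we get for large $n$

$$\|d_{n+1}-bd_n\|\le(\beta_n-b)\|d_n\|+(1-\beta_n)\frac{\|d_n\|+\|d_{n+1}\|}2+o(1)\le(1-b)D+o(1).$$

Lemma 2.1 gives $D=0$. The first relation then gives $(1-\beta_n)(Tm_n-x_n)\to0$. Since $\limsup_n\beta_n<1$ and $m_n-x_n\to0$, we conclude that

$$\|x_{n+1}-x_n\|\to0,\qquad\|x_n-Tx_n\|\to0.\tag{3.1}$$

**Step 2: A one-step inequality.** Let $z\in F(T)$, $a_n=\|x_n-z\|$ and $\theta_n=\beta_n+\gamma_n/2\in(0,1)$. As in [1], subtract $z$ from (1.2) and pair with $J(x_{n+1}-z)$. Since $\|Tm_n-z\|\le(a_n+a_{n+1})/2$ and $\lambda_n+\gamma_n/2=1-\theta_n$, this gives

$$a_{n+1}^2\le\lambda_n\langle Qx_n-x_{n+1},J(x_{n+1}-z)\rangle+\theta_na_na_{n+1}+(1-\theta_n)a_{n+1}^2 .$$

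Put $\tau_n=2\lambda_n/\theta_n$, so that $\sum_n\tau_n=\infty$ by $(A_2)$. From $2a_na_{n+1}\le a_n^2+a_{n+1}^2$ we obtain

$$\|x_{n+1}-z\|^2-\|x_n-z\|^2\le\tau_n\langle Qx_n-x_{n+1},J(x_{n+1}-z)\rangle.\tag{3.2}$$

**Step 3: Choice of the limit.** Put $\kappa=(1-c)/2$, $W_0=0$, $W_1=1$, and $W_{n+1}=(1+\kappa\tau_n)W_n$ for $n\ge1$. Then $W_n\uparrow\infty$, so the weighted means

$$M_N(\xi_n)=\frac1{W_N}\sum_{n=1}^N(W_n-W_{n-1})\,\xi_n$$

tend to $0$ whenever $\xi_n\to0$. On the set $C$ of Lemma 3.1, define

$$\varphi_N(y)=M_N\big(\|x_n-y\|^2\big),\qquad\varphi(y)=\limsup_{N\to\infty}\varphi_N(y).$$

The function $\varphi$ is convex and Lipschitz. By (3.1), $\|x_n-Ty\|^2\le\|x_n-y\|^2+o(1)$, so $\varphi\circ T\le\varphi$. By Lemma 2.2, $\varphi$ attains its minimum over $C$ at some $p\in F(T)$.

**Step 4: Convergence to $p$.** Put $v=Qp-p$, $a_n=\|x_n-p\|$ and $h_n=\langle v,J(x_n-p)\rangle$. Since $Qx_n-x_{n+1}=v+(Qx_n-Qp)-(x_{n+1}-p)$ and $a_n-a_{n+1}\to0$,

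$$\langle Qx_n-x_{n+1},J(x_{n+1}-p)\rangle\le h_{n+1}+ca_na_{n+1}-a_{n+1}^2=h_{n+1}-2\kappa a_{n+1}^2+o(1).$$

Insert this in (3.2) with $z=p$, add $\kappa\tau_na_{n+1}^2$ to both sides, and multiply by $\kappa W_n$. The result is

$$\kappa\big(W_{n+1}a_{n+1}^2-W_na_n^2\big)\le(W_{n+1}-W_n)\big(h_{n+1}-\kappa a_{n+1}^2+o(1)\big).$$

Summing over $1\le n<N$ and dividing by $W_N$ gives

$$\kappa\|x_N-p\|^2+\kappa\,\varphi_N(p)\le M_N(h_n)+o(1)\qquad(N\to\infty).\tag{3.3}$$

For $0<t<1$ the point $p+tv=(1-t)p+tQp$ lies in $C$. By (2.1) and (3.3),

$$\varphi_N(p+tv)\le\varphi_N(p)-2tM_N(h_n)+t\,\omega(t)\le(1-2\kappa t)\varphi_N(p)+t\,\omega(t)+o(1).$$

Since $p$ minimizes $\varphi$, it follows that

$$\varphi(p)\le\varphi(p+tv)\le(1-2\kappa t)\varphi(p)+t\,\omega(t).$$

Thus $2\kappa\varphi(p)\le\omega(t)$ for every $t\in(0,1)$, and $\varphi(p)=0$. By the Cauchy–Schwarz inequality, $|M_N(h_n)|\le\|v\|\,\varphi_N(p)^{1/2}\to0$. Now (3.3) gives $x_N\to p$.

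**Step 5: The variational inequality.** Let $z\in F(T)$. The pairing in (3.2) tends to

$$\langle Qp-p,J(p-z)\rangle=\langle(I-Q)p,J(z-p)\rangle .$$

If this limit were negative, (3.2) and $\sum_n\tau_n=\infty$ would force $\|x_n-z\|^2\to-\infty$. Hence (1.3) holds. If $q\in F(T)$ is another solution, adding the inequalities for $p$ (with $z=q$) and for $q$ (with $z=p$) gives

$$\|p-q\|^2\le\langle Qp-Qq,J(p-q)\rangle\le c\|p-q\|^2 .$$

Therefore $q=p$. $\square$

*Remark 3.3.* Conditions $(A_1)$, $(A_6)$ and $(A_7)$ enter only in Step 1. Steps 2–5 apply whenever $(A_2)$ and (3.1) hold.

## 4. Applications

The proof of Theorem 1.1 is complete. We now use Remark 3.3 to weaken its hypotheses.

### 4.1. Weaker control conditions

Step 1 did not use the smoothness of $E$. With smoothness, a backward induction in the manner of [8, 16] removes both $(A_7)$ and the lower bound in $(A_6)$.

**Theorem 4.1.** *Let $E$ be uniformly smooth, let $F(T)\ne\emptyset$, and assume $(A_1)$, $(A_2)$ and $\limsup_n\beta_n<1$. Then the sequence (1.2) converges in norm to the unique solution $p\in F(T)$ of (1.3).*

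*Proof.* Put $w_n=Tm_n-m_n$ and $r_n=\gamma_n/(2-\gamma_n)\in(0,1)$. The hypotheses give $\rho=\inf_nr_n>0$. By (1.2) and Lemma 3.1, $d_n=\gamma_n(w_n+d_n/2)+o(1)$, that is,

$$d_n=2r_nw_n+o(1).\tag{4.1}$$

Also $\|x_n-Tx_n\|\le\|w_n\|+\|d_n\|$. By Remark 3.3, it suffices to prove $w_n\to0$. Suppose instead that $\delta=\limsup_n\|w_n\|>0$.

Let $u_n=r_nw_n+r_{n+1}w_{n+1}$. By (4.1),

$$m_{n+1}-m_n=u_n+o(1),\qquad Tm_{n+1}-Tm_n=(1+r_{n+1})w_{n+1}-(1-r_n)w_n+o(1).$$

Since $T$ is nonexpansive,

$$(1+r_{n+1})\|w_{n+1}\|\le(1-r_n)\|w_n\|+\|u_n\|+o(1)\le\|w_n\|+r_{n+1}\|w_{n+1}\|+o(1).$$

Consider any subsequence of indices along which $\|w_{n+1}\|\to\delta$. Along it, these inequalities force first $\|w_n\|\to\delta$ and then $\|u_n\|=(r_n+r_{n+1})\delta+o(1)$. Choose unit functionals $f_n$ with $\langle u_n,f_n\rangle=\|u_n\|$. Because $r_n,r_{n+1}\ge\rho$, both $\langle w_n,f_n\rangle$ and $\langle w_{n+1},f_n\rangle$ tend to $\delta$. Hence $\|Jw_n+\delta f_n\|$ and $\|Jw_{n+1}+\delta f_n\|$ tend to $2\delta$. By uniform convexity of $E^*$, both $Jw_n-\delta f_n$ and $Jw_{n+1}-\delta f_n$ tend to $0$. So $Jw_{n+1}-Jw_n\to0$ along the subsequence.

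Now choose $n_k\to\infty$ with $\|w_{n_k}\|\to\delta$. By induction, $\|w_{n_k-i}\|\to\delta$ and $Jw_{n_k-i}-Jw_{n_k}\to0$ for each fixed $i\ge1$. Thus $\langle w_{n_k-i},Jw_{n_k}\rangle\to\delta^2$, and (4.1) gives

$$\liminf_{k\to\infty}\,\langle x_{n_k}-x_{n_k-L},Jw_{n_k}\rangle\ge2\rho L\delta^2\qquad\text{for every }L\in\mathbb N.$$

This contradicts the boundedness of $\{x_n\}$. $\square$

### 4.2. The unrelaxed midpoint rule

Condition $(A_6)$ excludes $\beta_n\equiv0$, so Theorem 1.1 does not cover the scheme (1.1), although it is invoked for that case in [1, Corollary 3.5]. Theorem 4.1 does cover it, and needs none of the conditions on consecutive values of $\lambda_n$ imposed in [11, 22].

**Corollary 4.2.** *Let $E$ be uniformly smooth, let $F(T)\ne\emptyset$, and let $\{\lambda_n\}\subset(0,1)$ satisfy $(A_1)$ and $(A_2)$. Then, for every $x_1\in K$, the sequence (1.1) converges in norm to the unique solution $p\in F(T)$ of (1.3).*

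*Proof.* Apply Theorem 4.1 with $\beta_n=0$ and $\gamma_n=1-\lambda_n$. $\square$

**Conclusion 4.3.** Theorem 1.1 follows from asymptotic regularity, the one-step inequality (3.2) and the fixed point property. The weights that make (3.2) telescope also define the function whose minimizer is the limit, so no convergence theorem for an auxiliary path is needed.
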